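# Taking Turns in Budget-Aggregation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a budget-aggregation game, every agent divides her share of a public budget among projects. When agents move simultaneously, Nash equilibria can be computed efficiently for the standard utility models. We ask what happens when agents pay one at a time and see earlier payments, and we study pure subgame-perfect equilibria. For Leontief utilities, timing is irrelevant: under every finite schedule, every subgame-perfect equilibrium yields the Nash equilibrium distribution. For $\ell_1$ disutilities, every Nash equilibrium is reproduced by some subgame-perfect equilibrium under every finite schedule. In contrast, suppose that each agent sums a function $g$ over her approved projects. For every fixed continuous, strictly increasing and strictly concave $g$, approximating a subgame-perfect outcome to within one agent's share is PSPACE-hard under Turing reductions. Yet these games have the same Nash equilibria as Leontief games. The hardness also holds for $g=\ln$, for $g(t)=t^2$, and for $\ell_p$ disutilities with any fixed $1<p<\infty$.

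## 1 Introduction

One way to run participatory budgeting is to hand every citizen a share of the budget and let her spend it on the projects of her choice. Becker, Fries, Greger and Segal-Halevi [2] call the resulting game a *budget-aggregation game*. They note that a citizen may regret her choice once she learns what the others did. As a remedy they propose recommending a Nash equilibrium (NE), and they show how to compute one in polynomial time for several utility models.

Another remedy requires no recommendations and no reported preferences: publish the running totals, and let citizens spend in turn. This creates a new concern. An early citizen may withhold money from a project she likes because later citizens will have to fund it. We therefore ask:

> *Does taking turns lead to the same distributions as simultaneous play, and can its outcome still be computed efficiently?*

The answer differs sharply between utility models, even between models that have exactly the same Nash equilibria.

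**Our contributions.** We consider pure subgame-perfect equilibria (SPE) of finite schedules in which one agent moves at a time.

- For *Leontief utilities*, every SPE yields the unique Nash equilibrium distribution. This holds for all shares, all orders, and all ways of splitting shares into installments (Section 4).
- For *$\ell_1$ disutilities*, every NE is reproduced by an SPE under every schedule. For rational data, its moves can be computed in polynomial time. Other SPE outcomes may exist (Section 5).
- For *binary symmetric separable utilities* with a common function $g$, approximating an SPE outcome to within $1/n$ is PSPACE-hard under Turing reductions, even if the $n$ agents have equal shares and move once. This holds for every fixed continuous, strictly increasing and strictly concave $g$, for $g=\ln$ (Cobb–Douglas utilities), and for the convex function $g(t)=t^2$ (Section 6).
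- For *$\ell_p$ disutilities*, the same hardness holds for every fixed $1<p<\infty$ (Section 6).

The hardness results are our main technical contribution. They make no assumption on how agents break ties.

## 2 Related Work

### 2.1 Budget-aggregation games

Becker et al. [2] compute NEs for linear, Leontief and $\ell_1$ preferences, and for strictly concave or strictly convex binary symmetric separable utilities. Brandt et al. [3] prove that the Leontief equilibrium distribution is unique and that selecting it is group-strategyproof. They also show that strictly concave binary symmetric separable utilities have the same NEs as binary Leontief utilities. Our Lemma 4.3 is an analogue of their strategyproofness theorem, with an irrevocable payment in place of a false report. Cembrano et al. [4] study the welfare of $\ell_1$ equilibria, which they call decomposable outcomes.

The dynamics studied for such games are myopic: agents repeatedly best-respond to current spending [3, 6]. To our knowledge, agents who anticipate later payments have not been considered in budget-aggregation games.

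### 2.2 Sequential games

Varian [13] showed that a first mover can free-ride on later contributors to a single public good. Example 3.2 shows the same effect with several goods and fixed budgets.

Computing an SPE is known to be hard in sequential congestion [11], routing [8] and matching games [10]. The idea of letting successive players set the variables of a quantified formula is standard in this literature. Those games have finitely many actions. Jeroslow [9] proved hardness for multilevel linear programs, where actions are continuous but the reduction may impose constraints on them. In our game, every agent may fund every project, and concave utilities favor splitting one's money. Discrete choices must therefore be induced by incentives alone.

## 3 Model

There are a set $N$ of $n$ agents and a finite set $A$ of alternatives. Agent $i$ has a share $w_i>0$, where $\sum_i w_i=1$, and a utility function $u_i$ on the set $\Delta(A)$ of distributions. For $z\in\mathbb R_{\ge0}^A$ and $D\subseteq A$, we write $z(D)=\sum_{x\in D}z_x$ and $|z|=z(A)$. The unit vector of $x$ is $e_x$.

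**Definition 3.1.** A *schedule* is a finite sequence of turns $(i,\alpha)$ with $\alpha>0$, such that the amounts $\alpha$ of each agent $i$ sum to $w_i$. At turn $(i,\alpha)$, agent $i$ sees all earlier moves and chooses $z\in\mathbb R_{\ge0}^A$ with $|z|=\alpha$. The *outcome* is the sum of all moves. A schedule is *simple* if all shares are $1/n$ and every agent has one turn.

All strategies are pure. Since there are finitely many turns, a strategy profile is an SPE if and only if no agent gains by changing a single move after any history. By a theorem of Harris [7], finite-horizon games of perfect information with compact action sets and continuous payoffs have an SPE. By an NE we always mean an equilibrium of the game in which all agents spend their entire shares simultaneously.

We use the following utility models.

- *Leontief utilities:* $u_i(\delta)=\min_{x:v_{i,x}>0}\delta_x/v_{i,x}$, for a nonzero vector $v_i\ge0$.
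- *$\ell_p$ disutilities:* $u_i(\delta)=-\|\delta-\pi_i\|_p$, for a peak $\pi_i\in\Delta(A)$.
- *Binary symmetric separable utilities with a common function $g$*, or *$g$-utilities:* $u_i(\delta)=\sum_{x\in A_i}g(\delta_x)$, for a nonempty approval set $A_i$. For $g=\ln$ we set $\ln0=-\infty$. These preferences have the continuous representation $\prod_{x\in A_i}\delta_x$, so an SPE exists here too.

For linear utilities, every NE is trivially reproduced by an SPE, in which agents fund their favorite alternatives and ignore the history. In general, however, the order matters.

**Example 3.2.** There are two agents with equal shares and three alternatives. Let $A_1=\{1,2\}$, $A_2=\{2,3\}$ and $g(t)=\sqrt t$. The NE distribution is $(\frac13,\frac13,\frac13)$.

Suppose that agent 1 moves first and puts $\frac12-s$ on alternative 1. Agent 2 then brings both other alternatives to $\frac14+\frac s2$. The function $\sqrt{1/2-s}+\sqrt{1/4+s/2}$ is decreasing on $[0,\frac12]$, so the SPE outcome is $(\frac12,\frac14,\frac14)$.

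With binary Leontief utilities, agent 1 instead maximizes $\min(\frac12-s,\frac14+\frac s2)$, and the outcome is $(\frac13,\frac13,\frac13)$.

A history determines a *state* $(b,r)$, where $b_x$ is the money already spent on $x$ and $r_i$ is the money that agent $i$ has left. A *partial plan* is a family $y=(y_i)_{i\in N}$ of vectors in $\mathbb R_{\ge0}^A$ with $|y_i|\le r_i$. It is a *plan* if $|y_i|=r_i$ for all $i$. We write $\delta(y)=b+\sum_i y_i$.

## 4 Leontief utilities

The second half of Example 3.2 is an instance of a general fact.

**Theorem 4.1.** *For Leontief utilities, arbitrary shares and every schedule, the outcome of every SPE is the unique Nash equilibrium distribution.*

For equal shares and rational valuations, the SPE outcome can therefore be computed in polynomial time with the algorithm of [2].

An alternative is *critical* for $i$ under $\delta$ if it attains the minimum that defines $u_i(\delta)$.

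**Lemma 4.2** (Brandt et al. [3]). *For Leontief utilities and arbitrary shares, a profile is an NE if and only if every agent funds only her critical alternatives. An NE exists, and all NEs have the same overall distribution.*

Call a plan $y$ an *equilibrium plan* if every $y_i$ is supported on alternatives critical for $i$ under $\delta(y)$. We may regard $b_x$ as the share of an additional agent who values only $x$. Lemma 4.2 then shows that every state has an equilibrium plan, and that all its equilibrium plans have the same distribution $\delta^*(b,r)$.

**Lemma 4.3.** *Let $\delta=\delta^*(b,r)$. Suppose that a payment by agent $i$ leads to a state with equilibrium distribution $\delta'\ne\delta$. Then $u_i(\delta')<u_i(\delta)$.*

*Proof.* Let $y$ and $y'$ be equilibrium plans of the two states, and set
$$D=\{x:\delta'_x<\delta_x\},\qquad J=\{j:u_j(\delta')<u_j(\delta)\}.$$
The set $D$ is nonempty, so $\delta'(D)<\delta(D)$.

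If $y_{j,x}>0$ for some $x\in D$, then $u_j(\delta')\le\delta'_x/v_{j,x}<\delta_x/v_{j,x}=u_j(\delta)$. Thus only members of $J$ fund $D$ under $y$.

If $j\in J$ and $y'_{j,x}>0$, then $\delta'_x=v_{j,x}u_j(\delta')<v_{j,x}u_j(\delta)\le\delta_x$. Thus members of $J$ fund only $D$ under $y'$.

If $i\notin J$, the members of $J$ have the same remaining money in both states. Hence
$$\delta(D)\le b(D)+\sum_{j\in J}r_j\le\delta'(D),$$
a contradiction. ∎

*Proof of Theorem 4.1.* Fix an SPE. We show by backward induction that every history with state $(b,r)$ leads to $\delta^*(b,r)$. This is clear when no turn remains.

At a turn $(i,\alpha)$, take an equilibrium plan $y$. Agent $i$ can pay some $z\le y_i$ with $|z|=\alpha$. Subtracting $z$ from $y_i$ gives an equilibrium plan of the new state, so by induction this move leads to $\delta^*(b,r)$. By induction and Lemma 4.3, every move that leads to another outcome is strictly worse for her. ∎

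The theorem needs agents to move one at a time.

**Example 4.4.** Take three agents with equal shares and valuations $v_1=v_2=(0,1)$ and $v_3=(2,1)$. The NE distribution is $(\frac13,\frac23)$. Suppose that agents 1 and 2 move simultaneously, followed by agent 3. If both fund the first alternative, agent 3 completes the distribution to $(\frac23,\frac13)$. She restores this distribution after any unilateral deviation, so it is a subgame-perfect outcome.

## 5 $\ell_1$ disutilities

On $\Delta(A)$ we have $\sum_x\min(\delta_x,\pi_{i,x})=1-\frac12\|\delta-\pi_i\|_1$. In this section we take the left-hand side as $u_i(\delta)$, which defines $u_i$ for all nonnegative vectors.

**Theorem 5.1.** *Consider $\ell_1$ disutilities, arbitrary shares and any schedule. For every NE $(\delta_i)_{i\in N}$, there is an SPE in which the payments of each agent $i$ sum to $\delta_i$. If the instance, the NE and a history are rational, the move after that history can be computed in polynomial time.*

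Call a partial plan $y$ *safe* if $y_{j,x}>0$ implies $\delta_x(y)\le\pi_{j,x}$. As observed in [2], every NE is a safe plan for the initial state. Indeed, an agent who funds an alternative beyond her peak gains by moving a little money to one that is below her peak.

The next lemma completes a safe partial plan without reducing the total of any alternative. Its idea of displacing lower-ranked contributors comes from deferred acceptance and stable allocation [5, 1].

**Lemma 5.2.** *For every safe partial plan $y$, there is a safe plan $y'$ with $\delta(y')\ge\delta(y)$. For rational data it can be found in polynomial time, without enlarging the common denominator.*

*Proof.* Call a pair $(j,x)$ *open* for $y$ if $\pi_{j,x}>\delta_x(y)$ or $y_{j,x}>0$. Consider the linear program that maximizes $\sum_{j,x}\pi_{j,x}y'_{j,x}$ over all partial plans $y'$ supported on open pairs, subject to
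$$\delta(y')\ge\delta(y),\qquad\delta_x(y')\le\pi_{j,x}\quad\text{for all open }(j,x).$$
The partial plan $y$ is feasible. Every feasible $y'$ is safe, and every pair open for $y'$ is open for $y$.

Suppose that an optimal $y'$ leaves some agent $j$ with money. Then $|\delta(y')|<1=|\pi_j|$, so $\delta_x(y')<\pi_{j,x}$ for some $x$. The pair $(j,x)$ is open. Since $y'_{j,x}$ cannot be increased, some open pair $(l,x)$ satisfies $\delta_x(y')=\pi_{l,x}<\pi_{j,x}$. Moreover, $y'_{l,x}=0$, since otherwise replacing some of $l$'s money by $j$'s would increase the objective. Thus $(l,x)$ is not open for $y'$.

Repeating this step yields a safe plan after at most $n|A|+1$ rounds. Each program bounds only row and column sums, so its matrix is totally unimodular. Basic optimal solutions therefore preserve the common denominator. ∎

*Proof of Theorem 5.1.* We attach a safe plan to every history, starting with the given NE. Consider a turn $(i,\alpha)$ with state $(b,r)$ and attached plan $y$, and let $\delta=\delta(y)$. We prescribe a payment $z^*\le y_i$ with $|z^*|=\alpha$. If agent $i$ complies, we subtract $z^*$ from $y_i$.

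If she pays $z\ne z^*$, we also subtract $z^*$ from $y_i$. For each $x$, we then cancel an amount $z_x$ of the remaining planned payments to $x$, or all of them if they total less. In the new state, the resulting partial plan gives $x$ the total
$$\max(b_x+z_x,\ \delta_x-z_x^*).$$
If any planned payment to $x$ remains, this total equals $\delta_x-z_x^*\le\delta_x$. The partial plan is therefore safe. We complete it by Lemma 5.2 and attach the result. Its distribution $\delta'$ satisfies $\delta'\ge\delta-z^*$.

After any history, compliance leads to the distribution of the attached plan. It remains to compare $\delta$ and $\delta'$. Since $y$ is safe, $u_i(\delta-z^*)=u_i(\delta)-\alpha$. The vector $\delta'$ arises from $\delta-z^*$ by adding a total of $\alpha$, which increases $u_i$ by at most $\alpha$. Hence $u_i(\delta')\le u_i(\delta)$, and the strategies form an SPE.

If $z^*$ and the cancellations are chosen greedily in a fixed order, no step enlarges the common denominator of the data and the history. Computing a move then takes at most one application of Lemma 5.2 per earlier turn. ∎

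Unlike for Leontief utilities, an SPE outcome need not be an NE distribution.

**Example 5.3.** Take a simple schedule with peaks $\pi_1=(1,0,0)$ and $\pi_2=(\frac12,\frac12,0)$, where agent 1 moves first. Let agent 2 answer the move $(0,0,\frac12)$ with $(\frac12,0,0)$, and every other move $z$ with $(z_2,\frac12-z_2,0)$. All these answers are best responses. Agent 1 never obtains more than $\frac12$, so $(0,0,\frac12)$ is optimal for her. The SPE outcome $(\frac12,0,\frac12)$ spends half of the budget on an alternative that nobody wants.

## 6 Binary symmetric separable utilities and $\ell_p$ disutilities

**Theorem 6.1.** *Fix one of the following models.*

- *(a) $g$-utilities, where $g$ is continuous, strictly increasing and strictly concave on $[0,1]$, or $g=\ln$.*
- *(b) $\ell_p$ disutilities, where $1<p<\infty$.*
- *(c) $g$-utilities with $g(t)=t^2$.*

*Given an instance with a simple schedule, it is PSPACE-hard to compute a vector that differs from some SPE outcome by at most $1/n$ in every coordinate. The reduction makes polynomially many nonadaptive queries in case (a), and one query in cases (b) and (c).*

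In cases (a) and (c), an NE can be computed in polynomial time [2, 3]. In case (a), replacing the utilities by binary Leontief utilities preserves all NEs, and by Theorem 4.1 it makes the sequential game easy.

We first describe a finite game. We then give four conditions under which a budget-aggregation game simulates it, and verify them for each model. Throughout, money is measured in shares. Thus every agent has one unit, and the *level* of alternative $x$ is $t_x=n\delta_x$.

### 6.1 A finite game

Consider Boolean variables $X_1,\dots,X_k$, with $k$ even, and a list of $C$ Boolean constraints, each on three distinct variables. The variables are set in order. Odd variables are set to maximize the number of satisfied constraints, and even variables to minimize it.

Finding the optimal value of $X_1$ is PSPACE-hard, even when this value is unique. To see this, take a quantified Boolean formula with matrix $\varphi$; deciding its truth is PSPACE-complete [12]. Add an outermost existential variable $X_1$, and express $\neg X_1\vee\varphi$ in 3-CNF using innermost existential variables. List every clause twice, and add the unit clause $X_1$. Pad with irrelevant variables to obtain the required form. Setting $X_1=0$ gives value $C-1$. Setting $X_1=1$ gives $C$ if the formula is true, and at most $C-2$ otherwise.

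Let $q=2k$. We introduce *setters* $1,\dots,q$, who choose bits $\beta_1,\dots,\beta_q$ in this order. For $j\le k$, setter $j$ represents $X_j$, and setter $k+j$ is meant to copy her.

Each setter $j$ has a *district* $D_j\subseteq A$, and the districts are disjoint. District $D_j$ contains two *literals* $a_j^0,a_j^1$, a *prize* $c_j$, and possibly further alternatives. We call the literal $a_j^{\beta_j}$ *chosen*, and all other alternatives of $D_j$ *unchosen*.

There are also $M=2k+4kC$ *readers*, each with a list of literals and a default alternative.

- For each $j\le k$ and $\beta\in\{0,1\}$, one reader has list $\{a_j^{1-\beta},a_{k+j}^{\beta}\}$ and default $a_j^{1-\beta}$.
- For each odd $j<k$, each constraint on $X_{i_1},X_{i_2},X_{i_3}$, and each $\sigma\in\{0,1\}^3$, one reader has list $\{a_{k+i_l}^{1-\sigma_l}:l=1,2,3\}$. Her default is $c_j$ if $\sigma$ satisfies the constraint, and $c_{j+1}$ otherwise.

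Under the *reading rule*, a reader pays one unit to the chosen literal in her list with the smallest district index. If her list contains no chosen literal, she pays her default. Let $R_j$ be the resulting amount in $D_j$.

Call $\beta_j$ *optimal* if either $j>k$ and $\beta_j=\beta_{j-k}$, or $j\le k$ and $\beta_j$ is a minimax choice for $X_j$ given $\beta_1,\dots,\beta_{j-1}$.

**Lemma 6.2.** *Fix $\beta_1,\dots,\beta_{j-1}$, and suppose that all setters after $j$ choose optimal bits. Then the integer $R_j$ depends only on $\beta_j$, and it is maximal exactly when $\beta_j$ is optimal.*

*Proof.* Consider the eight readers belonging to one constraint and one odd index. Whatever the bits are, they pay $4$, $2$ and $1$ units to the three districts in their lists, in increasing order of index. The remaining reader is the one whose $\sigma$ agrees with the bits of these districts, and she pays her default.

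For $i\le k$, the two readers of the first kind pay one unit each to $D_i$ and $D_{k+i}$ if $\beta_{k+i}=\beta_i$. Otherwise both pay to $D_i$. Hence $R_{k+i}$ is a constant, plus one if $\beta_{k+i}=\beta_i$.

If all copies are correct, then $R_i-1$ is the number of satisfied constraints for odd $i\le k$, and the number of violated constraints for even $i\le k$. Under optimal later choices, these numbers are determined by the minimax value. ∎

### 6.2 Simulating the finite game

We use the following parameters. All of them, as well as $1/\varepsilon$, are polynomially bounded in $k$ and $C$:
$$
\begin{gathered}
Q=M+2,\qquad P=2qQ,\qquad\varepsilon=\frac1{5q},\qquad K=\frac{P+M}{\varepsilon},\\
E=12Kq^2Q,\qquad S=E+P+M+1,\qquad W=4qS,\qquad Z=qW+M.
\end{gathered}
$$

Each setter is a block of $W$ consecutive agents with the same utility function. Each reader is one agent. The setters move first, then the readers, and finally some *passive* agents to be specified later.

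A block of consecutive agents with identical utilities can be treated as one player, in the following sense. In an SPE, the block is at least as well off as in the continuation after any other sequence of moves by its members. This follows by applying the one-move optimality condition successively along that sequence.

We call the $Z$ units of setters and readers *active money*, and write $f\in\mathbb R_{\ge0}^A$ for their allocation. District $D_j$ is *decided* for $\beta$ if
$$W-E\le f_{a_j^\beta}\le W+P+M\qquad\text{and}\qquad f(D_j\setminus\{a_j^\beta\})<S.$$
We will ensure the following conditions.

**(A1)** After any moves of the setters and readers, the final distribution in an SPE depends only on $f$.

**(A2)** For a suitable representation of her preferences, setter $j$'s utility is within $\varepsilon$ of $\Phi_j(f|_{D_j})$. The function $\Phi_j$ is convex and satisfies
$$(1-1/K)|z'|\le\Phi_j(z+z')-\Phi_j(z)\le|z'|$$
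for all $z,z'\in\mathbb R_{\ge0}^{D_j}$ with $|z+z'|\le Z$.

**(A3)** The maximum $\Phi_j^*$ of $\Phi_j(z)$ over $|z|=W$ is attained by putting $W$ on either literal. If $|z|=W$ and $\Phi_j(z)\ge\Phi_j^*-Q$, then $z$ puts at least $W-E$ on one literal.

**(A4)** Fix all active money except one reader's unit. Suppose that every district $D_j$ is decided for $\beta_j$ however she spends it. Then her best moves are exactly those that give the same final distribution as the reading rule.

Assume these conditions and fix an SPE. The main difficulty is that a setter may spend money in other districts to influence later play, or may try to attract such payments. The next lemma bounds these payments after every history.

**Lemma 6.3.** *After any moves of setters $1,\dots,j$, the remaining setters and readers spend at most $M+1$ outside $D_{j+1}\cup\dots\cup D_q$.*

*Proof.* Consider a setter $l>j$ on the continuation path. Let $s$ be the vector of money in $D_l$ before she moves. Let $z$ be the vector of active money added to $D_l$ from then on, including her own.

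Suppose that $|z|<W$. By convexity and the slope bound in (A2), some $x\in D_l$ satisfies
$$\Phi_l(s+z)\le\Phi_l(s+|z|e_x)\le\Phi_l(s+We_x)-\tfrac12(W-|z|).$$
Her actual utility is at most $\Phi_l(s+z)+\varepsilon$. Spending $W$ on $x$ guarantees her at least $\Phi_l(s+We_x)-\varepsilon$, whatever later setters and readers do. Hence $|z|\ge W-4\varepsilon$ in all cases.

The agents in the statement own $(q-j)W+M$ units. At least $(q-j)(W-4\varepsilon)$ of these go to $D_{j+1}\cup\dots\cup D_q$, and $4\varepsilon q<1$. ∎

Call a move of setter $j$ *regular* if it puts at least $W-E$ on some literal $a_j^\beta$ and at most $2Q$ outside $D_j$. Since $W-E>W/2$, a regular move defines a unique bit $\beta_j=\beta$.

**Lemma 6.4.** *Let $1\le j\le q+1$. After any regular moves of setters $1,\dots,j-1$, the following hold.*

1. *Setters $j,\dots,q$ make regular moves with optimal bits.*
2. *Together they spend at most $4\varepsilon(q-j+1)$ outside $D_j\cup\dots\cup D_q$.*
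3. *The final distribution is the same as if all readers followed the reading rule.*

*Proof.* We use backward induction. For $j=q+1$, each district has received at most $P$ from the other setters. It is therefore decided whatever the readers do. Statement 3 follows from (A4) by backward induction over the readers.

Now let $j\le q$. Let $s$ be the vector of money already in $D_j$, so that $|s|\le P$. Let $z$ be the restriction of setter $j$'s move to $D_j$, and put $\mu=W-|z|$. We repeatedly use $(P+M)/K=\varepsilon$.

*The move is regular.* Spending $W$ on a literal guarantees her at least $\Phi_j^*+|s|-2\varepsilon$. By Lemma 6.3, her actual utility is at most $\Phi_j(z)+|s|+M+1+\varepsilon$. Hence $\Phi_j(z)\ge\Phi_j^*-Q$. For $z'=z+\mu e_{c_j}$ we have $|z'|=W$, so
$$\Phi_j^*\ge\Phi_j(z')\ge\Phi_j(z)+(1-1/K)\mu.\tag{1}$$
This gives $\mu\le2Q$. By (A3), the vector $z'$, and hence $z$, puts at least $W-E$ on a literal.

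*The bit is optimal.* The induction hypothesis applies after every regular move of setter $j$. By Lemma 6.2, her actual bit determines a value $R$ of $R_j$, and an optimal bit determines a value $R^*\ge R$. Let $\lambda$ be the amount that later setters actually put into $D_j$. By induction, $\lambda\le4\varepsilon(q-j)$.

By (1) and (A2), her actual utility is at most
$$\Phi_j^*-\mu+|s|+\lambda+R+2\varepsilon.$$
Spending $W$ on an optimal literal would give her at least
$$\Phi_j^*+|s|+R^*-2\varepsilon.$$
Therefore
$$\mu+(R^*-R)\le\lambda+4\varepsilon\le4\varepsilon q<1.$$
Since $R$ and $R^*$ are integers, they are equal, and her bit is optimal.

Finally, setters $j,\dots,q$ spend at most $4\varepsilon(q-j)-\lambda+\mu\le4\varepsilon(q-j+1)$ outside $D_j\cup\dots\cup D_q$. Statement 3 is inherited from the induction hypothesis. ∎

Taking $j=1$ shows that, in every SPE, district $D_1$ is decided for the optimal value of $X_1$.

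### 6.3 Strictly concave utilities and $\ell_p$ disutilities

Condition (A2) asks for a nearly convex payoff, although the utilities are concave. We obtain it from passive agents who even out each district. A setter loses a small part of her money to an alternative that she does not approve. She avoids most of this loss by concentrating on one literal, which then rises above the rest of the district.

**Construction.** Let $L\ge Z$ be an integer, and put $L_j=L+(j-1)Z$. District $D_j$ consists of its two literals and $K$ *plain* alternatives, one of which is $c_j$. Setter $j$ approves all of $D_j$ except one plain alternative. A reader approves her list and two plain alternatives in the district of her default. The passive agents move in the following order.

1. For each $j$, a block of $KL_j+2S$ agents who approve $D_j$.
2. For each literal of each $D_j$, $L_j-S$ agents who approve only that literal.
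3. A number of *fillers*, each approving only a new alternative of her own.

We call the agents in groups 2 and 3 *single-minded*. In case (b), every peak is uniform on the agent's approval set. Let $n_0$ be the number of agents other than fillers, and let $\theta=\varepsilon/Z$. Note that $\theta<1/(K+1)$.

Call the instance *good* if the preferences of every agent $i$ who is not single-minded have a representation
$$\sum_{x\in A_i}G_i(t_x)-\sum_{x\notin A_i}H_i(t_x)$$
with the following properties, where slopes mean difference quotients.

- On $[0,n_0+1]$, the function $G_i$ is strictly increasing and strictly concave, and $H_i$ has slopes in $[0,\theta]$.
- On $[L,L+qZ]$, the function $G_i$ has slopes in $[1-\theta,1]$.

**Lemma 6.5.** *A good instance satisfies (A1)–(A4).*

*Proof.* **(A1).** By backward induction, every single-minded agent funds her own alternative after every history. Consequently no final level exceeds $n_0+1$, whatever the other agents do.

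We claim that the passive block of $D_j$ always *water-fills* its district. That is, it spends all its money raising the lowest levels in $D_j$ to a common value, taking the later single-minded payments into account. Assume this for all later blocks. They pay nothing into $D_j$, and water-filling is monotone, so spending outside $D_j$ cannot lower any level outside $D_j$. The block therefore spends everything in $D_j$. Strict concavity makes water-filling its unique optimum. This proves the claim and (A1).

The levels in $D_j$ sum to $(K+2)L_j+f(D_j)$. No plain alternative holds more than $Z\le L_j$ before water-filling. Hence all plain alternatives end at level $L_j+h$, and literal $a_j^\beta$ ends at level $L_j+\max(h,f_{a_j^\beta}-S)$, where $h\ge0$ solves
$$Kh+\sum_{\beta\in\{0,1\}}\max(h,f_{a_j^\beta}-S)=f(D_j).$$
The left-hand side is a maximum of increasing affine functions of $h$, so
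$$h=\min_{B\subseteq\{0,1\}}\frac{f(D_j)-\sum_{\beta\in B}(f_{a_j^\beta}-S)}{K+2-|B|}.\tag{2}$$

**(A2).** Let $\Phi_j=f(D_j)-h$. By (2), $h$ is a minimum of affine functions whose coefficients lie in $[0,1/K]$. Thus $\Phi_j$ is convex and has the required slopes.

Compare the final levels with those that the passive agents would produce for $f=0$. The differences are nonnegative. They sum to $Z$ overall, and to $\Phi_j$ over setter $j$'s approval set. All levels in $D_j$ lie in $[L_j,L_j+Z]\subseteq[L,L+qZ]$. Up to an additive constant, her utility therefore lies in $[\Phi_j-\theta Z,\Phi_j]$, and $\theta Z=\varepsilon$.

**(A3).** Let $|z|=W$, let $z_0,z_1$ be its amounts on the literals, and put $d=W-\max(z_0,z_1)$. Formula (2) becomes
$$h=\min\left\{\frac W{K+2},\ \frac{d+S}{K+1},\ \frac{W-z_0-z_1+2S}{K}\right\}.$$
The first and third terms are at least $2S/(K+1)$. So $\Phi_j^*=W-S/(K+1)$ is attained when $d=0$, and
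$$\Phi_j^*-\Phi_j(z)\ge\frac{\min(d,S)}{K+1}.$$
If the left-hand side is at most $Q$, then $d\le E$, because $(K+1)Q\le E<S$.

**(A4).** If $D_j$ is decided for $\beta$, then
$$h=\frac{f(D_j\setminus\{a_j^\beta\})+S}{K+1}<S,\qquad f_{a_j^\beta}-S>2S.\tag{3}$$
Thus money paid to the chosen literal stays there. Money paid elsewhere in $D_j$ is spread evenly over the $K+1$ unchosen alternatives. A reader's marginal gain is therefore

- at least $1-\theta$ on a chosen literal in her list;
- between $\frac m{K+1}-\theta$ and $\frac m{K+1}$ on an unchosen alternative of a district in which she approves $m$ unchosen alternatives;
- at most $0$ anywhere else.

Here $m\in\{2,3\}$ in the district of her default, and $m\le1$ in all other districts.

If her list contains chosen literals, she funds only these, since $1-\theta>3/(K+1)$. The one with the smallest index has the lowest level however she spends, by the choice of the $L_j$. By strict concavity it receives her whole unit.

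Otherwise she funds only unchosen alternatives in the district of her default, since $\theta<1/(K+1)$. All such moves, including paying the default, give the same final distribution. ∎

It remains to choose $L$ and the number of fillers. An arbitrary concave $g$ may have kinks, so in case (a) we try many values of $L$.

**Lemma 6.6.** *In case (b), a good instance can be constructed in polynomial time. In case (a), for all sufficiently large formulas, one can construct in polynomial time a list of instances of which more than half are good.*

*Proof.* In case (b), take $L=Z$. With $\nu=n/|A_i|\ge n/(K+2)$, use
$$G_i(t)=-\frac{|\nu-t|^p}{p\nu^{p-1}},\qquad H_i(t)=\frac{t^p}{p\nu^{p-1}}.$$
For $t<\nu$, their derivatives are $(1-t/\nu)^{p-1}$ and $(t/\nu)^{p-1}$. The instance is good once
$$\frac{(n_0+1)(K+2)}n\le\min\{\theta/p,\ \theta^{1/(p-1)}\}.$$
As $p$ is fixed, polynomially many fillers suffice.

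In case (a), let $T=\theta^{-3}$, and consider $L=\rho qZ$ for $\rho=1,\dots,T$. Add fillers so that all $T$ instances have the same number $n$ of agents, namely twice the largest $n_0$. Then $n$ is polynomial in $1/\theta$, and $(T+1)qZ\le n/2$.

Let $g'$ denote the right derivative. If
$$g'\big((\rho+1)qZ/n\big)\ge(1-\theta)\,g'\big(\rho qZ/n\big),\tag{4}$$
then instance $\rho$ is good, with $H_i=0$ and $G_i(t)=n\,g(t/n)/g'(L/n)$.

Suppose that (4) fails for $F$ values of $\rho$. Since $g'$ is positive and decreasing on $(0,\frac12]$,
$$(1-\theta)^F\ge\frac{g'(1/2)}{g'(1/n)}.$$
We have $g'(1/n)=O(n)$. This is clear for $g=\ln$, and otherwise follows from $g'(t)\le(g(t)-g(0))/t$. Hence $F=O(\theta^{-1}\log n)$, with a constant depending only on $g$. This is less than $T/2$ for all sufficiently large formulas. ∎

### 6.4 Strictly convex utilities

For $g(t)=t^2$, let $D_j=\{a_j^0,a_j^1,c_j\}$. Setter $j$ approves $D_j$, and a reader approves her list and her default. Put $\Lambda=6Kq^2S$ and $L=(1-1/K)\Lambda$. All passive agents are single-minded. There are $L+2(q-j)S$ of them for the prize $c_j$, and $L+2(q-j)S+S$ for each literal of $D_j$.

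**Lemma 6.7.** *This instance satisfies (A1)–(A4).*

*Proof.* By backward induction, the passive agents fund their own alternatives. This gives (A1).

Since $2qS+Z\le6q^2S$, all final levels lie in $[L,\Lambda]$. Hence $\Phi_j=\sum_{x\in D_j}t_x^2/(2\Lambda)$ represents setter $j$'s preferences exactly and satisfies (A2).

For (A3), let $|z|=W$, with amounts $z_0\ge z_1$ on the literals and $z_c$ on the prize. Put $d=z_1+z_c$. Compared with putting $W$ on a literal, $z$ loses
$$\frac{z_0z_1+(z_0+z_1)z_c+Sz_c}{\Lambda}.$$
If $z_0\ge S$, the numerator is at least $Sd$. Otherwise $z_c>W-2S\ge d/2$, and the numerator is at least $Sd/2$. A loss of at most $Q$ thus implies $d\le2\Lambda Q/S=E$.

For (A4), strict convexity makes a reader put her whole unit on an approved alternative whose level without her unit is highest. In decided districts, chosen literals have levels above $L+W$, and unchosen alternatives have levels below $L+2qS<L+W$. Within each of these two groups, the amounts of active money differ by less than $S$. Distinct alternatives approved by a reader differ by at least $S$ in passive money, so passive money determines their order within a group.

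Among the chosen literals in her list, the one with the smallest index is therefore highest. If there is none, her default is highest. ∎

*Proof of Theorem 6.1.* By Lemmas 6.4, 6.5 and 6.7, in every SPE of a good instance or of the convex instance, $D_1$ is decided for the optimal value of $X_1$.

In a good instance, (3) shows that the level of $a_1^1$ is above $L+2S$ if this value is $1$, and below $L+S$ otherwise. In the convex instance, the corresponding bounds are $L+W$ and $L+2qS$. Both gaps exceed two units. An approximation of any SPE outcome to within $1/n$ therefore reveals the optimal value of $X_1$.

All instances have polynomially many agents and alternatives. In cases (b) and (c), one instance suffices. In case (a), we take the majority answer over the list from Lemma 6.6, and solve the finitely many small formulas directly. ∎

## 7 Conclusion

With Leontief utilities, forward-looking citizens who take turns reach the Nash equilibrium distribution in any order. With $\ell_1$ disutilities, every recommended equilibrium can be sustained under any schedule. For the other models studied here, predicting the outcome is PSPACE-hard. In particular, the equivalence between Leontief and Cobb–Douglas utilities under simultaneous play does not extend to sequential play.

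Several questions remain open. We have not shown membership in PSPACE, and our reductions need a growing number of agents and an inverse-polynomial error. The complexity is open for a constant error, for a constant number of agents who pay in installments, and for $\ell_\infty$ disutilities. Among strictly convex functions, we have treated only $g(t)=t^2$.
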